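# A sharp learning-rate condition for strong convergence of cyclic and almost cyclic conjugate gradient learning in analytic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wu and Zurada studied three-layer networks trained one sample at a time by the Polak–Ribière–Polyak (PRP) method with square-summable learning rates. We determine whether that condition can be relaxed when the activations are real analytic and nothing is assumed about the stationary set. Let the rates be small and nonincreasing, with limit zero and divergent sum. If their squares are summable, the weights converge for every order of the samples, provided that the weights are bounded and the PRP denominators stay away from zero. Conversely, we construct a network with eight weights and specially chosen analytic sigmoid activations on which both provisos hold for an open set of initial weights. Whenever the squares are not summable, these weights circulate forever, *for every order of the samples*. Plain gradient learning, with the same initial weights and rates, converges if every second cycle reverses the preceding one. The example comes from a more general construction. Near a family of local minimizers of a suitable network, the conjugate term can move the output weights along any prescribed continuous vector field on a compact subset of the positive orthant, to any accuracy and independently of the order.

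*Keywords:* Strong convergence, conjugate gradient, PRP, learning rate, counterexample, feedforward neural networks

## 1. Introduction

Incremental training updates the weights of a network after each sample. It is called cyclic when every cycle presents the samples in the same order, and almost cyclic when the order may change between cycles (Heskes & Wiegerinck, 1996). Cichocki et al. (1997) combined incremental training with the PRP direction (Polak & Ribière, 1969; Polyak, 1969). Wang, Wu, & Zurada (2011) analyzed a cyclic conjugate gradient method (CCG) and introduced its almost cyclic version (ACCG). Their convergence theorem assumes $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$ for the learning rates. For strong convergence, that is, convergence of the weights, it also assumes that no coordinate projection of the stationary set has an interior point.

There is reason to hope that square summability is more than one needs. For incremental gradient learning, $\sum\eta_m^3<\infty$ can replace it in proving weak convergence, that is, convergence of the gradient to zero (Li, Milzarek, & Qiu, 2023, Proposition 3.3). For analytic errors, the Łojasiewicz inequality can replace the assumption on the stationary set (Absil, Mahony, & Andrews, 2005; Li et al., 2023). The framework of Qiu, Ma, Li, & Milzarek (2024) then gives convergence of bounded iterates if
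$$\sum_m\eta_m\Big(\sum_{i\ge m}\eta_i^3\Big)^{\mu}<\infty\quad\text{for some }\mu\in(0,1).$$
For rates of order $m^{-\gamma}$, this requires $\gamma>1/2$.

The closest negative result is due to Mordukhovich & Pérez-Aros (2026, Proposition 4.4). They show that cube summability does not ensure convergence of the iterates of the reshuffled gradient method on a smooth finite sum. Their construction embeds a bounded nonconvergent gradient descent trajectory of an auxiliary function, and such a function cannot be analytic.

The obstacle to strong convergence is slow motion along a set of minimizers. Such motion, on the time scale $\sum\eta_m^2$, is familiar for stochastic gradient descent (Blanc et al., 2020; Li, Wang, & Arora, 2022). For gradient learning without replacement, the second-order term is a gradient field plus a term that depends on the order (Smith et al., 2021; see also Beneventano, 2023). The latter cancels when a cycle is followed by its reversal, a device also studied by Rajput, Lee, & Papailiopoulos (2022). We show that the conjugate term behaves differently. Our contributions are as follows.

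A) *The drift caused by the conjugate term can approximate any continuous vector field, independently of the order.*

Given a field on a compact subset of the positive orthant, we construct a network with analytic sigmoid activations. For small nonincreasing rates and initial weights near a family of local minimizers, its output weights follow that field to a prescribed accuracy while they remain in the set.

B) *Without square summability, there is an analytic network on which no order gives strong convergence.*

This holds for an open set of initial weights and all small nonincreasing rates with $\eta_m\to0$ and $\sum\eta_m^2=\infty$. It covers every fixed order, every realization of random reshuffling and every adaptive ordering rule. On the same network, gradient learning with reversed cycles converges. We know of no earlier example of this kind.

C) *Square summability is sufficient for analytic activations.*

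Here the rates are small and nonincreasing with divergent sum, the weights are bounded, and the PRP denominators are bounded below. No condition on the stationary set is needed. The result includes rates of order $m^{-1/2}/\log m$, which violate the tail condition above, so it meets B) without a gap.

Section 2 defines the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Algorithms

### 2.1. The network

The network has $p$ inputs, $n$ hidden neurons and one output. Its weights are $\mathbf w=(\mathbf u,\mathbf V)$, where $\mathbf u\in\mathbb R^n$ and $\mathbf V$ has rows $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^p$. The hidden and output activations are $g$ and $f$. For samples $(\mathbf x_j,O_j)$, $1\le j\le J$, with $J\ge2$, put
$$\theta_j(\mathbf w)=\sum_{l=1}^n u_l\,g(\mathbf v_l\cdot\mathbf x_j),\qquad e_j=\tfrac12\big(O_j-f(\theta_j)\big)^2,\qquad E=\sum_{j=1}^J e_j. \tag{1}$$
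We write $H_j=\nabla^2e_j$. Weights carry the Euclidean norm, and Hessians the operator norm.

### 2.2. CCG, ACCG and gradient learning

An *order* is any sequence $\pi_0,\pi_1,\dots$ of permutations of $\{1,\dots,J\}$. Cycle $m$ consists of the steps $k=mJ,\dots,mJ+J-1$, and step $k$ uses the sample $j_k=\pi_m(k-mJ+1)$. The ACCG method of Wang et al. (2011) is
$$\mathbf w^{k+1}=\mathbf w^k+\eta_m\mathbf d^k,\qquad \mathbf d^k=-\nabla e_{j_k}(\mathbf w^k)+\beta_k\mathbf d^{k-1}, \tag{2}$$
where $\beta_0=0$ and
$$\beta_k=\frac{\nabla e_{j_k}(\mathbf w^k)\cdot\big(\nabla e_{j_k}(\mathbf w^k)-\nabla e_{j_k}(\mathbf w^{k-1})\big)}{\|\nabla e_{j_k}(\mathbf w^{k-1})\|^2},\qquad k\ge1. \tag{3}$$

CCG is the case where all $\pi_m$ are equal, so statements about every order include it. *Gradient learning* is (2) with $\beta_k\equiv0$. An order is *mirrored* if $\pi_m$ is the reversal of $\pi_{m-1}$ for every odd $m$.

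We abbreviate $\mathbf w^{mJ}$ to $\mathbf w^{(m)}=(\mathbf u^{(m)},\mathbf V^{(m)})$ and set $\eta_{-1}=\eta_0$.

## 3. Main Results

An *analytic sigmoid* is a bounded real analytic function on $\mathbb R$ with positive derivative. We use the following assumptions.

**(B1)** The rates are positive and nonincreasing, $\eta_m\to0$, and $\sum\eta_m=\infty$.

**(B2)** The weights stay in a compact convex set $\Omega$. We let $P,L>0$ bound all $\|\nabla e_j\|$ and all $\|H_j\|$, respectively, on $\Omega$.

**(B3)** For some $\delta>0$, we have $\|\nabla e_{j_k}(\mathbf w^{k-1})\|\ge\delta$ for all $k\ge1$, and $\eta_0\le\delta^2/(4LP^2)$.

**Theorem 3.1.** *Let $f$ and $g$ be real analytic. Suppose that a run of ACCG, with any order, satisfies (B1)–(B3) and $\sum\eta_m^2<\infty$. Then $\mathbf w^k$ converges to a stationary point of $E$.*

**Theorem 3.2.** *Let $U\subset(0,\infty)^n$ be compact, let $F:U\to\mathbb R^n$ be continuous, and let $0<\varepsilon<1$. There exist a network with $n$ hidden neurons, $p=n+1$ and analytic sigmoid activations, a training set, a matrix $\mathbf V^*$, and constants $\kappa,\bar\eta,\bar\rho>0$ with the following properties.*

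*Every point $(\mathbf u,\mathbf V^*)$ with $\mathbf u\in(0,\infty)^n$ is a local minimizer of $E$. Run ACCG with any order, with positive nonincreasing rates satisfying $\eta_0\le\bar\eta$, and with $\|\mathbf V^{(0)}-\mathbf V^*\|\le\bar\rho$. If $\mathbf u^{(m)}\in U$ for all $m<m_1$, then the first $m_1$ cycles are well defined and, for $0\le m_0<m_1$,*
$$\sum_{m=m_0}^{m_1-1}\big\|\mathbf u^{(m+1)}-\mathbf u^{(m)}-\kappa\eta_m^2F(\mathbf u^{(m)})\big\|\le\varepsilon\Big(1+\sum_{m=m_0}^{m_1-1}\kappa\eta_m^2\Big). \tag{4}$$
*For gradient learning on the same network, the same statement holds with $F$ replaced by $0$.*

Thus the output weights approximately solve $\dot{\mathbf u}=F(\mathbf u)$ in the time $\kappa\sum\eta_m^2$.

**Theorem 3.3.** *There exist a network with $n=2$, $p=3$ and analytic sigmoid activations, a training set, a nonempty open set $\mathcal W\subset\mathbb R^8$, and constants $\bar\eta,K>0$ such that the following hold for all $\mathbf w^0\in\mathcal W$ and all rates satisfying (B1) and $\eta_0\le\bar\eta$.*

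*a. For every order, ACCG satisfies (B2) and (B3), $E(\mathbf w^k)$ converges, and $\nabla E(\mathbf w^k)\to0$.*

*b. If $\sum\eta_m^2=\infty$, then for every order the ACCG weights do not converge. The output weights go around a fixed annulus infinitely many times.*

*c. If $\eta_m=\eta_0(m+1)^{-\gamma}$ with $1/2<\gamma<1$, then for every order the ACCG weights have a limit $\mathbf w^*$, and*
$$\|\mathbf w^{(m)}-\mathbf w^*\|=\Theta(m^{1-2\gamma}). \tag{5}$$

*d. If $\sum\eta_m^2=\infty$, then the weights of gradient learning converge for every mirrored order. With independent uniformly random permutations, they converge with probability at least $1-K\sum\eta_m^4$.*

Three remarks explain the scope of these results.

(I). Wang et al. (2011) assume no lower bound on the denominators in (3). The induction in their Lemma 4.9 uses one sample index for both that denominator and the preceding direction, although the algorithm generally uses two. We therefore assume (B3) in Theorem 3.1 and do not rely on that lemma. In Theorem 3.3, (B2) and (B3) are conclusions.

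(II). Our network violates the projection condition on the stationary set, so Theorem 3.3 does not contradict the theorem of Wang et al. This is unavoidable. For a bounded weakly convergent run with vanishing steps, the limit set is connected and stationary, and that condition would reduce it to one point. The exponent in (5) equals the one in the upper bound of Qiu et al. (2024, Theorem 4) for Łojasiewicz exponent $1/2$. On our network no order improves it.

(III). The output activation is $f(t)=(1+e^{-t})^{-1/2}$. The hidden activation is constructed for the purpose and has large second derivatives, and $\bar\eta$ may be very small. We do not claim that circulation occurs for generic data or for the logistic hidden activation.

## 4. Proofs

Subsection 4.1 proves sufficiency. Subsection 4.2 constructs the prescribed drift, and Subsection 4.3 derives the counterexample. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ may depend on the network, $\Omega$ and $\delta$, but not on the cycle or the order.

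### 4.1. Convergence under square summability

**Lemma 4.1.** *Let the activations be analytic and the rates nonincreasing. If (B2) and (B3) hold up to step $k$, then $\|\mathbf d^k\|\le2P$. If they hold to the end of cycle $m$, then*
$$\mathbf w^{(m+1)}=\mathbf w^{(m)}-\eta_m\nabla E(\mathbf w^{(m)})+O(\eta_m\eta_{m-1}). \tag{6}$$
*If also $\eta_m\le1/(JL)$, then*
$$E(\mathbf w^{(m+1)})\le E(\mathbf w^{(m)})-\tfrac12\eta_m\|\nabla E(\mathbf w^{(m)})\|^2+C_0\eta_m\eta_{m-1}^2. \tag{7}$$
*The same estimates hold for gradient learning.*

PROOF. We have $\|\mathbf d^0\|\le P$. If step $k$ is in cycle $m$ and $\|\mathbf d^{k-1}\|\le2P$, then
$$|\beta_k|\le PL\delta^{-2}\|\mathbf w^k-\mathbf w^{k-1}\|\le2P^2L\delta^{-2}\eta_{m-1}\le\tfrac12 .$$
Hence $\|\mathbf d^k\|\le2P$. It follows that $\mathbf d^k=-\nabla e_{j_k}(\mathbf w^{(m)})+O(\eta_{m-1})$, and summing over the cycle gives (6).

Write the displacement in (6) as $-\eta_m(\nabla E+\mathbf r)$, where $\mathbf r=O(\eta_{m-1})$. Since $\nabla E$ is $JL$-Lipschitz on $\Omega$, the change in $E$ is at most
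$$-\eta_m\nabla E\cdot(\nabla E+\mathbf r)+\tfrac12\eta_m\|\nabla E+\mathbf r\|^2=-\tfrac12\eta_m\|\nabla E\|^2+\tfrac12\eta_m\|\mathbf r\|^2.\qquad\square$$

**Proof of Theorem 3.1.** In this proof the constants may depend on the run. Since $E\ge0$ and $\sum\eta_m\eta_{m-1}^2<\infty$, (7) shows that $E(\mathbf w^{(m)})$ has a limit $E^*$. Put $\Delta_m=E(\mathbf w^{(m)})-E^*$ and $G_m=\|\nabla E(\mathbf w^{(m)})\|$.

The inequality of Łojasiewicz (1963) states that each point $\bar{\mathbf w}$ has a neighborhood on which $|E-E(\bar{\mathbf w})|^\alpha\le C\|\nabla E\|$, for some $C$ and $\alpha\in[1/2,1)$. Cover the compact set of limit points by finitely many such neighborhoods and take the largest exponent. For all large $m$,
$$|\Delta_m|\le1,\qquad|\Delta_m|^\alpha\le CG_m. \tag{8}$$
Define the increasing odd functions
$$\Phi_m(t)=\int_0^t\frac{d\tau}{|\tau|^\alpha+\eta_{m-1}}.$$
We claim that, for large $m$,
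$$c\,\eta_mG_m\le\Phi_m(\Delta_m)-\Phi_m(\Delta_{m+1})+C\eta_m\eta_{m-1}. \tag{9}$$

Suppose first that $G_m^2\le4C_0\eta_{m-1}^2$. Then $\eta_mG_m=O(\eta_m\eta_{m-1})$. Also, (7) and $\Phi_m'\le1/\eta_{m-1}$ give $\Phi_m(\Delta_{m+1})-\Phi_m(\Delta_m)\le C_0\eta_m\eta_{m-1}$. So (9) holds.

Otherwise, (7) gives $\Delta_{m+1}\le\Delta_m-\eta_mG_m^2/4$. On the interval $[\Delta_m-\eta_mG_m^2/4,\Delta_m]$ we have $|\tau|^\alpha+\eta_{m-1}\le CG_m$, by (8), the boundedness of $G_m$, and $2\alpha\ge1$. Thus $\Phi_m(\Delta_m)-\Phi_m(\Delta_{m+1})\ge\eta_mG_m/(4C)$, and (9) holds again.

Because the rates are nonincreasing, for $|t|\le1$ we have
$$|\Phi_{m+1}(t)-\Phi_m(t)|\le\Phi_{m+1}(1)-\Phi_m(1),\qquad|\Phi_m(t)|\le\frac1{1-\alpha}.$$
The partial sums of $\Phi_m(\Delta_m)-\Phi_m(\Delta_{m+1})$ are therefore bounded. Since $\sum\eta_m\eta_{m-1}<\infty$, (9) yields $\sum\eta_mG_m<\infty$.

By (6), $\mathbf w^{(m)}$ converges. So does $\mathbf w^k$, since displacements within cycle $m$ are $O(\eta_m)$. Finally, $\sum\eta_m=\infty$ forces $\liminf G_m=0$, so the limit is stationary. $\square$

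### 4.2. Construction of a prescribed drift

Call $\mathbf V^*$ *flat* if the following hold at every point $(\mathbf u,\mathbf V^*)$ with $\mathbf u\in(0,\infty)^n$:

- $\nabla E=0$;
- the Hessian of $E$ with respect to $\mathbf V$ is positive definite;
- $\nabla e_j\ne0$ for every $j$.

These points are then local minimizers with a common value $E^*$. Let $[\,\cdot\,]_{\mathbf u}$ denote the $\mathbf u$-component of a vector. With all derivatives evaluated at $(\mathbf u,\mathbf V^*)$, define
$$b_\pi(\mathbf u)=\sum_{i<i'}\big[H_{\pi(i')}\nabla e_{\pi(i)}\big]_{\mathbf u},\qquad D_{ij}(\mathbf u)=\frac{\nabla e_j\cdot H_j\nabla e_i}{\|\nabla e_j\|^2}\,[\nabla e_i]_{\mathbf u}. \tag{10}$$
The first field is the second-order term of gradient learning. The second is the contribution of the conjugate term when sample $j$ follows sample $i$. The construction rests on one difference between them: $D_{ij}$ involves the $\mathbf V\mathbf V$-block of $H_j$, whereas $b_\pi$ does not.

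Along a run, put $\rho_m=\|\mathbf V^{(m)}-\mathbf V^*\|$, $\Delta_m=E(\mathbf w^{(m)})-E^*$, and
$$W_m=\Delta_m+\eta_{m-1}^2,\qquad\nu_m=\eta_m\rho_m^2+(\eta_{m-1}^2-\eta_m^2)+\eta_m^3. \tag{11}$$

**Lemma 4.2.** *Let the activations be analytic, let $\mathbf V^*$ be flat, and let $U\subset(0,\infty)^n$ be compact. Let the rates be positive and nonincreasing, with $\eta_0$ and $\rho_0$ sufficiently small. For any order, if $\mathbf u^{(0)},\dots,\mathbf u^{(m)}\in U$, then (B2) and (B3) hold to the end of cycle $m$, with fixed $\Omega$ and $\delta$. Moreover,*
$$c\rho_{m+1}^2\le\Delta_{m+1}\le(1-c\eta_m)\Delta_m+C_0\eta_m\eta_{m-1}^2, \tag{12}$$
$$0\le W_m,\,W_{m+1}\le C(\rho_0^2+\eta_0^2), \tag{13}$$
$$\nu_m\le C_1(W_m-W_{m+1})+C_2\eta_m^3, \tag{14}$$
$$\mathbf u^{(m+1)}-\mathbf u^{(m)}=\eta_m^2\Big(b_{\pi_m}+\sum_kD_{j_{k-1}j_k}\Big)(\mathbf u^{(m)})+O(\nu_m). \tag{15}$$
*The sum is over the steps $k\ge1$ of cycle $m$. For gradient learning, the same holds with this sum omitted.*

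PROOF. Choose a compact box $U'\subset(0,\infty)^n$ with $U$ in its interior. Let $\Omega=U'\times\{\rho\le\rho^*\}$, where $\rho=\|\mathbf V-\mathbf V^*\|$. For small $\rho^*$, flatness and Taylor's formula give, on $\Omega$,
$$\|\nabla e_j\|\ge\delta,\qquad c\rho^2\le E-E^*\le C\rho^2,\qquad\|\nabla E\|\ge c\rho,\qquad\|[\nabla E]_{\mathbf u}\|\le C\rho^2. \tag{16}$$
The last estimate holds because differentiating $\nabla_{\mathbf V}E(\mathbf u,\mathbf V^*)=0$ in $\mathbf u$ shows that the mixed second derivatives vanish.

We argue by induction on $m$. If $\mathbf u^{(m)}\in U$ and $\rho_m\le\rho^*/2$, then the bound $\|\mathbf d^k\|\le2P$, applied step by step, keeps cycle $m$ in $\Omega$ for small $\eta_0$. Now (7) and (16) give (12). Hence $\Delta_{m+1}\le\max\{\Delta_0,C_0\eta_0^2/c\}$. This proves (13) and gives $\rho_{m+1}\le\rho^*/2$, closing the induction.

The same two estimates give
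$$W_m-W_{m+1}\ge c\eta_m\rho_m^2+(1-C_0\eta_m)(\eta_{m-1}^2-\eta_m^2)-C_0\eta_m^3,$$
which implies (14).

To prove (15), evaluate derivatives without a displayed argument at $\mathbf w^{(m)}$. For a step $k$ in cycle $m$,
$$\mathbf w^k-\mathbf w^{(m)}=-\eta_m\sum_{mJ\le k'<k}\nabla e_{j_{k'}}+O(\eta_m\eta_{m-1}),$$
and therefore
$$-\nabla e_{j_k}(\mathbf w^k)=-\nabla e_{j_k}+\eta_m\sum_{mJ\le k'<k}H_{j_k}\nabla e_{j_{k'}}+O(\eta_{m-1}^2).$$
For $k\ge1$, let $\eta'\in\{\eta_m,\eta_{m-1}\}$ be the rate used at step $k-1$. Since $J\ge2$, the proof of Lemma 4.1 gives $\beta_{k-1}=O(\eta_{m-1})$. Thus $\mathbf d^{k-1}=-\nabla e_{j_{k-1}}+O(\eta_{m-1})$. Expanding (3), we obtain
$$\beta_k\mathbf d^{k-1}=\eta'\,\frac{\nabla e_{j_k}\cdot H_{j_k}\nabla e_{j_{k-1}}}{\|\nabla e_{j_k}\|^2}\,\nabla e_{j_{k-1}}+O(\eta_{m-1}^2).$$

Insert these expansions in (2), sum over the cycle, and take $\mathbf u$-components. The first-order term is $O(\eta_m\rho_m^2)$ by (16). Replacing $\eta'$ by $\eta_m$ costs $O(\eta_m(\eta_{m-1}-\eta_m))$. Moving the evaluation point to $(\mathbf u^{(m)},\mathbf V^*)$ costs $O(\eta_m^2\rho_m)$. These errors and the remainder $O(\eta_m\eta_{m-1}^2)$ are all $O(\nu_m)$. $\square$

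From now on, $f(t)=(1+e^{-t})^{-1/2}$ and all targets are zero. Then $e_j=\psi(\theta_j)$, where
$$\psi(t)=\frac1{2(1+e^{-t})},\qquad\psi(t)+\psi(-t)=\frac12,\qquad q(t):=\psi'(t)^2=\frac1{64}\operatorname{sech}^4\frac t2 .$$
A *triple* $(\mathbf z,s,\mathbf c)$ consists of $\mathbf z\in(-1,1)^n$, $s\in\{1,-1\}$, and $\mathbf c\in(0,\infty)^n$ with $c_1=1$. Its *field* is
$$Y(\mathbf u)=s\,u_1^{-2}\Big(\sum_{l=1}^nc_lu_l^3\Big)\,q(\mathbf u\cdot\mathbf z)\,\mathbf z. \tag{17}$$
A *neutral pair* consists of the triples $(\mathbf z,1,\mathbf 1)$ and $(\mathbf z,-1,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Their fields cancel.

**Lemma 4.3.** *Let $U$ and $F$ be as in Theorem 3.2, and let $\varepsilon'>0$. There are $\mu>0$ and a finite list of triples, with fields $Y_1,\dots,Y_M$, such that*
$$\max_U\Big\|\mu\sum_aY_a-F\Big\|<\varepsilon',\qquad\max_a\max_U\mu\|Y_a\|<\varepsilon'. \tag{18}$$
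*They can be chosen so that (18) remains true after appending any number of neutral pairs.*

PROOF. Let $\mathcal L$ be the closed linear span of the fields (17) in $C(U,\mathbb R^n)$. We first show that $\mathcal L$ is the whole space.

Let $Q$ be the odd primitive of $q$. Formula (17) is linear in $\mathbf c$, and the admissible $\mathbf c$ span $\mathbb R^n$. Hence $u_1^{-2}u_l^3\nabla_{\mathbf u}Q(\mathbf u\cdot\mathbf z)\in\mathcal L$ for every $l$ and $\mathbf z$.

Following Leshno et al. (1993), differentiate with respect to $\mathbf z$ at $0$. The derivatives lie in $\mathcal L$, being uniform limits of difference quotients. Every odd-order derivative of $Q$ at $0$ is nonzero, because $\operatorname{sech}^4(it)=\sec^4t$ has positive Taylor coefficients in all even degrees. Thus $u_1^{-2}u_l^3\nabla\Phi\in\mathcal L$ for every odd polynomial $\Phi$.

Any smooth function on the open orthant agrees near $U$ with an odd smooth function on $\mathbb R^n$. The latter is a $C^1$ limit of odd polynomials on any centered ball. So the inclusion holds for all smooth $\Phi$ on the orthant.

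Now let $X$ be any smooth vector field on the orthant. For $r>0$ and unit vectors $\mathbf y$ in the orthant, define
$$\Psi(r\mathbf y)=r^3\int_1^rt^{-3}\,\mathbf y\cdot X(t\mathbf y)\,dt,\qquad\Phi_l=\frac{\partial_l\Psi-X_l}{3u_l^2}.$$
Then $\mathbf u\cdot\nabla\Psi=3\Psi+\mathbf u\cdot X$, so $\sum_lu_l^3\Phi_l=\Psi$. Differentiating this identity gives $\sum_lu_l^3\nabla\Phi_l=X$. Hence $u_1^{-2}X\in\mathcal L$, and $\mathcal L$ is the whole space.

Approximate $F$ by a finite rational combination of fields (17), and absorb the signs of the coefficients into $s$. Let $1/\mu$ be a common denominator, and repeat each triple as often as the corresponding numerator requires. The denominator may be arbitrarily large. The finitely many distinct fields used, and all fields with $\mathbf c=\mathbf 1$, are uniformly bounded on $U$. This proves the remaining assertions. $\square$

**Lemma 4.4.** *At finitely many distinct nodes, prescribe positive first derivatives and arbitrary second derivatives. There is an analytic sigmoid $g$ that has these derivatives and equals $\tanh$ at the nodes.*

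PROOF. By modifying $\tanh$ near the nodes, choose a $C^\infty$ function $g_0$ with $g_0'>0$ and the required data. Then $h_0=g_0'\cosh^2$ is positive and equals $1$ outside a compact set.

We seek $g$ with $g'=h\operatorname{sech}^2$. It suffices that $h$ agree with $h_0$ in its values and first derivatives at the nodes, and in the integrals of $h\operatorname{sech}^2$ between consecutive nodes. These are finitely many linearly independent continuous functionals on $C^1(I)$, where $I$ is a compact interval containing the nodes in its interior.

Convolving $h_0$ with a narrow Gaussian gives a bounded analytic function that is uniformly $C^1$-close to $h_0$. Products of polynomials with $e^{-t^2}$ are dense in $C^1(I)$, so finitely many of them form a dual family to our functionals. Adding a small combination of these restores the conditions exactly and keeps $h$ positive and bounded. Integrating $h\operatorname{sech}^2$, with the required value at the first node, gives $g$. $\square$

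**Proof of Theorem 3.2.**

*Step 1: the data.* Apply Lemma 4.3 with $\varepsilon'=\varepsilon/5$, and write the triples as $(\mathbf z_a,s_a,\mathbf c_a)$. Put $t_{al}=\operatorname{artanh}z_{al}$. Append neutral pairs so that the vectors $(\mathbf t_a,s_a)$ span $\mathbb R^{n+1}$. Further neutral pairs may also be appended. Then perturb the $\mathbf z_a$ so that all the numbers $|z_{al}|$ are distinct and nonzero. A sufficiently small perturbation preserves both (18) and the spanning property. Let $M$ be the length of the final list.

Let $A$ and $\Lambda$ be large parameters, and set $\sigma_1=1$ and $\sigma_l=1/A$ for $l\ge2$. The $J=2M$ inputs are the vectors $\pm(\mathbf t_a,s_aA)$. Let $\mathbf V^*=(I_n\ \ 0)$. By Lemma 4.4, choose $g$ with
$$g(\pm t_{al})=\pm z_{al},\qquad g'(\pm t_{al})=\sigma_lc_{al},\qquad g''(\pm t_{al})=1\pm\frac{s_a\Lambda}{\sigma_l^2c_{al}}. \tag{19}$$

For the sample $j=(a,\pm)$, write $\mathbf z_j=\pm\mathbf z_a$, $s_j=\pm s_a$ and $\mathbf c_j=\mathbf c_a$. Since $q$ is even, the field $Y_j$ of this triple equals $Y_a$. At $(\mathbf u,\mathbf V^*)$,
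$$\theta_j=\mathbf u\cdot\mathbf z_j,\qquad\nabla_{\mathbf u}\theta_j=\mathbf z_j,\qquad\nabla_{\mathbf v_l}\theta_j=u_l\sigma_lc_{jl}\,\mathbf x_j. \tag{20}$$
Up to transposition, the only nonzero blocks of $\nabla^2\theta_j$ are
$$\partial_{u_l}\nabla_{\mathbf v_l}\theta_j=\sigma_lc_{jl}\,\mathbf x_j,\qquad\nabla^2_{\mathbf v_l}\theta_j=u_l\Big(1+\frac{s_j\Lambda}{\sigma_l^2c_{jl}}\Big)\mathbf x_j\mathbf x_j^T. \tag{21}$$
Also, $\nabla e_j=\psi'(\theta_j)\nabla\theta_j$ and $H_j=\psi''(\theta_j)\nabla\theta_j\nabla\theta_j^T+\psi'(\theta_j)\nabla^2\theta_j$.

*Step 2: flatness.* The function $\psi'$ is positive and even, and $\psi''$ is odd. By (20), the gradients of the samples $(a,+)$ and $(a,-)$ are nonzero and opposite. In the sum of their Hessians, the terms containing $\psi''$ cancel, and so do those containing $\Lambda$. The Hessian of $E$ with respect to $\mathbf V$ is therefore block diagonal, with blocks
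$$u_l\sum_j\psi'(\theta_j)\,\mathbf x_j\mathbf x_j^T .$$
These are positive definite because the inputs span $\mathbb R^{n+1}$. Hence $\mathbf V^*$ is flat.

*Step 3: the drift.* At $(\mathbf u,\mathbf V^*)$, the gradients do not depend on $\Lambda$, and $H_j$ depends on it only through its $\mathbf V\mathbf V$-block. Thus $b_\pi$ is independent of $\Lambda$. Substituting (20) and (21) in (10) gives
$$D_{ij}=\Lambda\,\frac{s_j(\mathbf x_i\cdot\mathbf x_j)\,\|\mathbf x_j\|^2}{\|\mathbf z_j\|^2+\|\mathbf x_j\|^2\sum_lu_l^2\sigma_l^2c_{jl}^2}\Big(\sum_lc_{il}u_l^3\Big)q(\mathbf u\cdot\mathbf z_i)\,\mathbf z_i+D^0_{ij}, \tag{22}$$
where $D^0_{ij}$ is continuous in $\mathbf u$ and independent of $\Lambda$.

As $A\to\infty$, we have $s_j(\mathbf x_i\cdot\mathbf x_j)=s_iA^2+O(1)$ and $\sum_lu_l^2\sigma_l^2c_{jl}^2=u_1^2+O(A^{-2})$. Consequently, uniformly on $U$,
$$D_{ij}=\Lambda A^2\big(Y_i+O(A^{-2})\big)+D^0_{ij},$$
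where the implied constant depends only on the list and on $U$. The leading term does not depend on the successor $j$. This is why the order will not matter.

Set $\kappa=2\Lambda A^2/\mu$. Choose first $A$ and then $\Lambda$ so large that, on $U$ and for all $i,j,\pi$,
$$\Big\|\frac{D_{ij}}\kappa-\frac\mu2Y_i\Big\|\le\frac{\varepsilon'}J,\qquad\frac{\|b_\pi\|}\kappa\le\varepsilon'.$$
The network is now fixed.

*Step 4: one cycle.* In (15), the indices $j_{k-1}$ run through all samples once, with two exceptions. The last sample of cycle $m$ is missing, and for $m\ge1$ the last sample of cycle $m-1$ is added. We have $\sum_i(\mu/2)Y_i=\mu\sum_aY_a$, and each exception changes this sum by less than $\varepsilon'/2$. By (18) and Step 3, the coefficient of $\eta_m^2$ in (15) is within $4\varepsilon'\kappa$ of $\kappa F(\mathbf u^{(m)})$.

Bound the remainder by (14), and take $\bar\eta$ so small that its cubic part is at most $\varepsilon'\kappa\eta_m^2$. This gives
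$$\big\|\mathbf u^{(m+1)}-\mathbf u^{(m)}-\kappa\eta_m^2F(\mathbf u^{(m)})\big\|\le\varepsilon\kappa\eta_m^2+C_3(W_m-W_{m+1}). \tag{23}$$
By (13), $0\le C_3W_m\le\varepsilon$ when $\bar\eta$ and $\bar\rho$ are small. Summing (23) proves (4). For gradient learning only $b_{\pi_m}$ remains in (15), so the same argument applies with $F$ replaced by $0$. $\square$

### 4.3. Circulation for every order

We apply Theorem 3.2 to a field with an attracting circle. To obtain part d as well, we first arrange that
$$S(\mathbf u)=\sum_j\|\nabla e_j(\mathbf u,\mathbf V^*)\|^2$$
has a nondegenerate minimum inside that circle.

**Lemma 4.5.** *There are $\mathbf z^\pm\in(-1,1)^2$ and a rational number $h>0$ such that*
$$T(\mathbf u)=u_1^2\big(hq(0)+q(\mathbf u\cdot\mathbf z^+)+q(\mathbf u\cdot\mathbf z^-)\big)$$
*has a critical point $\mathbf u^\circ\in(0,\infty)^2$ with positive definite Hessian.*

PROOF. At $+\infty$ we have $q'/q\to-2$ and $q''/q\to4$. Hence, for large $\alpha$,
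$$h:=-\frac{2q(\alpha)+\alpha q'(\alpha)}{q(0)}>0,\qquad q''(\alpha)>0,\qquad3q'(\alpha)+\alpha q''(\alpha)>0.$$
Since $h$ is continuous in $\alpha$ and tends to zero, we may choose such an $\alpha$ with $h$ rational.

Put $R=\alpha+2$ and $\mathbf z^\pm=(\alpha\mp1,\pm1)/R$. In the coordinates $y_1=u_1/R$ and $y_2=(u_2-u_1)/R$,
$$T/R^2=y_1^2\big(hq(0)+q(\alpha y_1+y_2)+q(\alpha y_1-y_2)\big).$$
At $(y_1,y_2)=(1,0)$ the gradient vanishes. The Hessian is diagonal, with entries $2\alpha(3q'(\alpha)+\alpha q''(\alpha))$ and $2q''(\alpha)$. Thus $\mathbf u^\circ=(R,R)$ works. $\square$

**The network for Theorem 3.3.** Choose $r>0$ so that the disc $U=\{\|\mathbf u-\mathbf u^\circ\|\le5r\}$ lies in $(0,\infty)^2$ and $\nabla^2T$ is positive definite on it. Let $\zeta(\mathbf u)=\|\mathbf u-\mathbf u^\circ\|/r$, let $\perp$ denote counterclockwise rotation by a right angle, and put
$$F(\mathbf u)=\frac{(\mathbf u-\mathbf u^\circ)^\perp+(3-\zeta)(\mathbf u-\mathbf u^\circ)}{r\max\{\zeta,1\}}.$$
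Fix $\varepsilon<1/2$, sufficiently small in terms of $r$ alone for the argument below.

Carry out the construction of Theorem 3.2. In Step 1, append a further $Nh$ neutral pairs with $\mathbf z=0$, $N$ with $\mathbf z=\mathbf z^+$, and $N$ with $\mathbf z=\mathbf z^-$, where $N$ and $Nh$ are integers. Before the perturbation,
$$u_1^2\sum_aq(\mathbf u\cdot\mathbf z_a)=2NT+T_1,$$
with $T_1$ independent of $N$. By (20), $S$ is independent of $\Lambda$. For a fixed list, $S/(2A^2)\to u_1^2\sum_aq(\mathbf u\cdot\mathbf z_a)$ in $C^2(U)$ as $A\to\infty$.

Choose $N$ large, then the perturbation small, then $A$ large, and finally $\Lambda$. In this way $S/(4NA^2)$ is as close to $T$ in $C^2(U)$ as we wish. We may therefore assume that
$$\nabla^2S\text{ is positive definite on }U,\qquad\nabla S(\mathbf u^\sharp)=0\text{ for some }\mathbf u^\sharp\text{ with }\|\mathbf u^\sharp-\mathbf u^\circ\|\le r/4. \tag{24}$$
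Let
$$\mathcal W=\{(\mathbf u,\mathbf V):\ 5/2<\zeta(\mathbf u)<7/2,\ \|\mathbf V-\mathbf V^*\|<\bar\rho\}.$$
We decrease $\bar\eta$ and $\bar\rho$ when necessary. In particular, $\tau_m:=\kappa\eta_m^2\le\varepsilon$.

**Proof of a and b.** On the annulus $2\le\zeta\le4$ we have $1\le\|F\|\le2$. If $\varphi$ is the polar angle about $\mathbf u^\circ$, then on this annulus
$$\nabla\zeta\cdot F=\frac{3-\zeta}r,\qquad\nabla\varphi\cdot F=\frac1{r\zeta}\ge\frac1{4r}.$$

Suppose that $\mathbf u^{(m)}$ lies in the annulus for all $m<m_1$. By (4), each of these cycles moves $\mathbf u$ by at most $4\varepsilon$, so $\varphi$ can be lifted along the run. For $\chi\in\{\zeta,\varphi\}$, Taylor's formula and (4) give
$$\Big|\chi(\mathbf u^{(m_1)})-\chi(\mathbf u^{(m_0)})-\sum_{m=m_0}^{m_1-1}\tau_m(\nabla\chi\cdot F)(\mathbf u^{(m)})\Big|\le C_r\varepsilon\Big(1+\sum_{m=m_0}^{m_1-1}\tau_m\Big), \tag{25}$$
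where $C_r$ depends only on $r$. Here each quadratic remainder is bounded by a constant times $\varepsilon\|\mathbf u^{(m+1)}-\mathbf u^{(m)}\|$.

Suppose that the run first leaves the annulus at index $m_1$, with $\zeta>4$. Let $m_0$ be the least index such that $\zeta(\mathbf u^{(m)})>7/2$ for all $m_0\le m\le m_1$. Then $m_0\ge1$ and $\zeta(\mathbf u^{(m_0)})\le7/2+4\varepsilon/r$. By (25),
$$\zeta(\mathbf u^{(m_1)})\le\frac72+\frac{4\varepsilon}r+C_r\varepsilon-\Big(\frac1{2r}-C_r\varepsilon\Big)\sum_{m=m_0}^{m_1-1}\tau_m<4$$
for small $\varepsilon$, a contradiction. An exit with $\zeta<2$ is excluded in the same way, using the level $5/2$.

The run therefore stays in the annulus, and Lemma 4.2 gives (B2) and (B3) for all steps. By (12) and (B1), $\Delta_m\to0$ and $\rho_m\to0$. Since displacements within a cycle tend to zero, part a follows.

With $\chi=\varphi$ and small $\varepsilon$, (25) gives
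$$\varphi(\mathbf u^{(m_1)})-\varphi(\mathbf u^{(0)})\ge\frac\kappa{8r}\sum_{m<m_1}\eta_m^2-1.$$
If $\sum\eta_m^2=\infty$, the lifted angle tends to infinity while the distance from $\mathbf u^\circ$ stays at least $2r$. This proves b. $\square$

**Proof of c.** By part a and Theorem 3.1, the weights converge to some $(\mathbf u^*,\mathbf V^*)$ with $1\le\|F(\mathbf u^*)\|\le2$. Since $\gamma<1$, we have $\eta_m^2/\eta_{m+1}^2=1+o(\eta_m)$. For large $m$, (12) gives
$$\frac{\Delta_{m+1}}{\eta_{m+1}^2}\le\Big(1-\frac c2\eta_m\Big)\frac{\Delta_m}{\eta_m^2}+C\eta_m .$$
Hence $\Delta_m/\eta_m^2$ is bounded, so $W_m=O(m^{-2\gamma})$ and $\rho_m=O(m^{-\gamma})$.

Both quantities are of smaller order than $\Sigma_m:=\sum_{i\ge m}\tau_i=\Theta(m^{1-2\gamma})$. Summing (23) from $m$ to infinity gives
$$\|\mathbf u^*-\mathbf u^{(m)}-\Sigma_mF(\mathbf u^*)\|\le(\varepsilon+o(1))\Sigma_m .$$
As $\varepsilon<1/2$, this proves (5). $\square$

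**Proof of d.** Let $\pi'$ be the reversal of $\pi$. Since $\sum_i\nabla e_i=0$ at $(\mathbf u,\mathbf V^*)$,
$$b_\pi+b_{\pi'}=\sum_{i\ne j}[H_j\nabla e_i]_{\mathbf u}=-\sum_j[H_j\nabla e_j]_{\mathbf u}=-\tfrac12\nabla S .$$
This is the cancellation used by Smith et al. (2021). Thus $\tilde b_\pi=b_\pi+\frac14\nabla S$ changes sign under reversal, and has mean zero for a uniform permutation.

Until $\mathbf u^{(m)}$ first leaves $U$, (15) can be written as
$$\mathbf u^{(m+1)}=\mathbf u^{(m)}-\tfrac14\eta_m^2\nabla S(\mathbf u^{(m)})+\xi_m+O(\nu_m), \tag{26}$$
with $\xi_m$ defined below. Set $\xi_m=0$ from the first exit onward, and put
$$X_{m_0}=\sup_{m>m_0}\Big\|\sum_{i=m_0}^{m-1}\xi_i\Big\|.$$

For a mirrored order, take $\xi_m=\eta_m^2\tilde b_{\pi_m}(\mathbf u^{(m)})$ for even $m$, and $\xi_m=-\xi_{m-1}$ for odd $m$. The error introduced at odd $m$ is
$$O(\eta_{m-1}^2-\eta_m^2)+O(\eta_m^2\eta_{m-1})=O(\nu_m),$$
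so (26) holds. Any partial sum has at most two unmatched terms, so $X_{m_0}\le C\eta_{m_0-1}^2$.

For random permutations, we may assume $\sum\eta_m^4<\infty$, since otherwise the claim is empty. Take $\xi_m=\eta_m^2\tilde b_{\pi_m}(\mathbf u^{(m)})$ for every $m$ before the exit. These are martingale differences of size $O(\eta_m^2)$, so their series converges almost surely and $X_{m_0}\to0$. By Doob's inequality, for every $x>0$,
$$\Pr(X_0>x)\le Cx^{-2}\sum\eta_m^4 .$$

In both cases it suffices to prove convergence when $X_0$ is below a small fixed constant and $X_{m_0}\to0$. Fix $m_0$, and for $m\ge m_0$ put
$$\mathbf y_m=\mathbf u^{(m)}-\mathbf u^\sharp-\sum_{i=m_0}^{m-1}\xi_i .$$
By (24), before the exit we have $\frac14\nabla S(\mathbf u^{(m)})=B_m(\mathbf u^{(m)}-\mathbf u^\sharp)$, where $B_m$ is symmetric with eigenvalues in a fixed interval $[c,C]\subset(0,\infty)$. Then (26) gives
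$$\|\mathbf y_{m+1}\|\le(1-c\eta_m^2)\|\mathbf y_m\|+C\eta_m^2X_{m_0}+C_4\nu_m .$$
By (14), the quantity $Z_m=\|\mathbf y_m\|+C_4C_1W_m$ satisfies
$$Z_{m+1}\le(1-c\eta_m^2)Z_m+C\eta_m^2(X_{m_0}+W_m+\eta_m). \tag{27}$$

First take $m_0=0$. We have $\|\mathbf y_0\|<15r/4$. If $X_0$, $\bar\eta$ and $\bar\rho$ are small, (13) and (27) give $Z_m\le4r$ up to and including any exit index. Hence
$$\|\mathbf u^{(m)}-\mathbf u^\circ\|\le4r+X_0+r/4<5r,$$
and no exit occurs. By (12) and (B1), $W_m\to0$ and $\mathbf V^{(m)}\to\mathbf V^*$.

Now let $m_0$ be arbitrary. Since $\sum\eta_m^2=\infty$, (27) gives $\limsup Z_m\le CX_{m_0}$. Therefore $\limsup\|\mathbf u^{(m)}-\mathbf u^\sharp\|\le CX_{m_0}$. Letting $m_0\to\infty$ shows that the weights converge to $(\mathbf u^\sharp,\mathbf V^*)$. $\square$

## 5. Conclusion

For analytic activations and small rates, under (B1)–(B3) and with no condition on the stationary set, square summability is exactly the condition that guarantees strong convergence of CCG and ACCG. For rates proportional to $(m+1)^{-\gamma}$ with $0<\gamma\le1$, the guarantee holds when $\gamma>1/2$ and fails when $\gamma\le1/2$.

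The failure in our example is caused by the conjugate coefficient. It converts curvature in the hidden weights into motion of the output weights, and no rule for ordering the samples stops that motion. Whether such circulation can occur for every order with logistic activations remains open.
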